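# On the Limits of Well-Founded Grounding in Answer Set Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safe logic program with a finite well-founded model has a finite grounding. Existing grounders only approximate this model and may diverge. We determine what the approximation loses. For safe programs with function symbols and recursive aggregates, we compare three requirements on an encoding: on every input, some fixed grounder terminates, or the well-founded model is finite, or a finite grounding exists. Among problems with finitely many solutions per input, the first requirement captures the computable problems and the third captures the enumerable ones. Our main result is that the second captures exactly the problems whose solutions can be enumerated in a computably bounded number of batches. Both inclusions are strict. Hence, no grounder terminates on all programs with a finite well-founded model, and some finitely groundable problems have no encoding with finite well-founded models. For programs without aggregates, we also identify the dependency graphs on which finite well-founded models can be computed, and we give the exact complexity of recognizing finiteness.

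## 1 Introduction

A system for Answer Set Programming (ASP) first replaces a program with variables by a finite propositional program with the same stable models. In the presence of function symbols, such a *finite grounding* need not exist. Even when it exists, the grounder may fail to find it.

Kaminski and Schaub (2023) address both issues for safe programs with recursive aggregates. Their semantic result is that a finite grounding exists whenever the well-founded model is finite, that is, whenever only finitely many atoms are true or unknown. Their algorithm, which models the grounder *gringo*, computes an approximation of this model by applying the stable operator twice per program component. They motivate the approximation by the design of grounders, which emit rules on the fly and do not store them.

The difference between the two results shows in ordinary encodings. Consider breadth-first search from a vertex $a$:

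$$
\begin{aligned}
&\mathit{dist}(a,0)\\
&\mathit{dist}(Y,s(D)) \leftarrow \mathit{dist}(X,D)\wedge \mathit{edge}(X,Y)\wedge\neg \mathit{near}(Y,D)\\
&\mathit{near}(Y,D) \leftarrow \mathit{dist}(Y,D)\\
&\mathit{near}(Y,s(D)) \leftarrow \mathit{near}(Y,D)\wedge \mathit{dist}(X,s(D))
\end{aligned}\tag{1}
$$

The well-founded model is finite on every finite graph. Yet the algorithm diverges on the facts $\mathit{edge}(a,b)$ and $\mathit{edge}(b,a)$, because it instantiates the second rule before any atom over $\mathit{near}$ is known.

This raises two questions. Can a better grounder, perhaps one that stores rules and calls a solver, terminate whenever the well-founded model is finite? And would such a grounder be all we need, in the sense that every finitely groundable encoding can be rewritten to have finite well-founded models?

The answer to both questions is no. For the first, consider the following schematic simulation of a deterministic machine with initial configuration $c_0$:

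$$
\begin{aligned}
\mathit{run}(c_0)&\leftarrow\neg\mathit{stop} &\qquad \mathit{run}(C')&\leftarrow\mathit{run}(C)\quad\text{for each step from $C$ to $C'$}\\
\mathit{stop}&\leftarrow\neg\mathit{halt} & \mathit{halt}&\leftarrow\mathit{run}(C)\quad\text{for each final $C$}
\end{aligned}
$$

If the machine halts, then only finitely many atoms are derivable, and there are two stable models. If it does not halt, then $\mathit{halt}$ is false, $\mathit{stop}$ is true, and the simulation never starts. The well-founded model is finite in both cases, but a finite grounding would reveal which case holds.

The second answer rests on an opposite phenomenon. A finite well-founded model cannot be computed, but a finite superset of its true atoms can. This bounds in advance how often a guess for the model has to be revised. Our main result shows that this bound is the only restriction. It concerns problems with finitely many solutions per input, encoded by safe programs that receive their input as a single fact:

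| Requirement on every input | Problems that have such an encoding |
|---|---|
| some fixed grounder terminates | the computable ones |
| the well-founded model is finite | those enumerable in a computably bounded number of batches |
| a finite grounding exists | the enumerable ones |

Each class is strictly contained in the next. Two applications of the stable operator suffice for the first class, and four already suffice for the second. The outer rows are close to results of Calimeri et al. (2008) and Gerlach et al. (2024). Our contribution is the middle row and its separation from both neighbors.

Section 2 fixes the language and recalls the results we build on. Section 3 develops the above example into a general construction and derives the uncomputability of finite well-founded models. Section 4 gives two ways of obtaining these models nonetheless: with a bounded number of revisions or, without aggregates, with an oracle for positive derivability. Section 5 presents the main result.

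Section 6 refines the picture for programs without aggregates. It classifies dependency graphs, treats finiteness under all finite extensions, determines the complexity of recognizing finiteness, and gives a counterpart of the lower bound without function symbols. We discuss earlier work in Section 7 and conclude in Section 8. All proofs are in the appendix.

## 2 Foundations

### 2.1 Programs and stable models

We use the language of Kaminski and Schaub (2023). A *rule* has the form $h\leftarrow b_1\wedge\dots\wedge b_m$, where $h$ is an atom and each $b_i$ is a literal, a comparison, or an aggregate. An aggregate applies one of #count, #sum, #sum⁺, and #sum⁻ to a list of elements and compares the result with a term. An element consists of a tuple of terms and a *condition*, which is a conjunction of atoms.

A variable is *global* in a rule if it occurs outside aggregate elements. A rule is *safe* if each global variable occurs in a positive body literal and each other variable of an element occurs in that element's condition. A *program* is a finite set of safe rules. It is *normal* if it has no aggregates. Recursion through negation and aggregates is unrestricted.

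We assume an effectively given signature with infinitely many symbols of each arity, and a decidable order on ground terms. The set of all ground atoms is $\Sigma$. An *instance* of a rule replaces its global variables by ground terms; we discard instances with a false comparison. For an instance $r$, we write $H(r)$ for its head, and $B^+(r)$ and $B^-(r)$ for the atoms of its positive and negative body literals.

Let $a$ be an aggregate in an instance, and let $G$ be the set of ground instances of its elements. For $D\subseteq G$, we write $D\triangleright a$ if the tuples in $D$ satisfy the comparison of $a$, and $c(D)$ for the conjunction of the conditions in $D$. The aggregate stands for the infinitary formula

$$
\pi(a)=\bigwedge_{D\subseteq G,\ D\not\triangleright a}\Big(c(D)\rightarrow\bigvee_{C\subseteq G\setminus D,\ C\cup D\,\triangleright\, a}c(C)\Big).
$$

The *reduct* of a program with respect to $X\subseteq\Sigma$ replaces, in the bodies of all instances, each maximal subformula not satisfied by $X$ with $\bot$. The set $X$ is a *stable model* if it is a minimal model of this reduct (Ferraris 2011; Truszczyński 2012).

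We write $\bot\leftarrow B$ for the rule $f\leftarrow\neg f\wedge B$, where the atom $f$ is reserved for this purpose. It eliminates the stable models that satisfy $B$.

### 2.2 Well-founded models

For $Y\subseteq\Sigma$, let $G|_Y$ consist of the elements in $G$ whose conditions are contained in $Y$. For $K,Y\subseteq\Sigma$, let $T_{P,K}(Y)$ be the set of heads of all instances $r$ of rules in $P$ such that

- $B^+(r)\subseteq Y$ and $B^-(r)\cap K=\emptyset$, and
- for each aggregate $a$ in $r$ and each $D\subseteq G|_K$ with $D\not\triangleright a$, there is some $C\subseteq G|_Y$ with $C\cup D\triangleright a$.

This spells out the one-step operator of the ID-reduct used by Kaminski and Schaub. It is monotone in $Y$. The *stable operator* $S_P$ maps $K$ to the least fixed point of $T_{P,K}$, and $S_P^k$ denotes its $k$-fold application.

The *well-founded operator* is $W_P(I,J)=(S_P(J),S_P(I))$. Pairs are ordered by precision: $(I,J)\le_p(I',J')$ if $I\subseteq I'$ and $J'\subseteq J$. The *well-founded model* $\mathit{WM}(P)=(I,J)$ is the least fixed point of $W_P$. Atoms in $I$ are *certain* and atoms in $J$ are *possible*. A pair is *finite* if both components are finite, and *total* if they are equal.

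**Proposition 1** (Truszczyński 2012; Kaminski and Schaub 2023, Sections 2–4). *Let $P$ be a program with well-founded model $(I,J)$. Then,*

- *(a) $S_P$ is antimonotone and $I\subseteq J$,*
- *(b) every stable model $X$ of $P$ satisfies $I\subseteq X\subseteq J$,*
- *(c) if $P$ is normal, its stable models are the fixed points of $S_P$, and*
- *(d) if $P=P_1\cup P_2$ and no head predicate of $P_2$ occurs in $P_1$, then $(I,J)$ depends on $P_1$ only through $\mathit{WM}(P_1)$, and it agrees with $\mathit{WM}(P_1)$ outside the head predicates of $P_2$.*

We often use the following standard consequences (cf. Van Gelder 1993).

**Lemma 2.** *Let $P$ be a program with well-founded model $(I,J)$. Then,*

- *(a) $I$ is the least set $K$ with $S_P^2(K)\subseteq K$, and $J=S_P(I)$, and*
- *(b) $S_P(\Sigma)\subseteq S^3_P(\Sigma)\subseteq I\subseteq J\subseteq S_P^4(\Sigma)\subseteq S_P^2(\Sigma)\subseteq S_P(\emptyset)$.*

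### 2.3 Grounders

**Definition 1.** A *finite grounding* of a program is a finite set of ground rules with finite propositional bodies that has the same stable models. A *grounder* is an algorithm that, given a program, either diverges or returns a finite grounding of it. A grounder is *complete* for a class of programs if it terminates on every member whose well-founded model is finite.

This definition does not restrict how a grounder works, and its output need not consist of instances of the given rules.

We use two facts about the algorithm of Kaminski and Schaub (2023, Section 6), both for normal programs only. It is a grounder for them. And it terminates whenever $S_P(\emptyset)$ is finite, since every atom that it derives belongs to this set.

The next result collects what safety makes effective.

**Lemma 3.** *Let $P$ be a program and $K$ be a finite set of ground atoms. Let $Y_0=\emptyset$ and $Y_{t+1}=T_{P,K}(Y_t)$. Then, uniformly in $P$ and $K$,*

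- *(a) each $Y_t$ is finite and computable, and the sequence becomes stationary iff $S_P(K)$ is finite, in which case it reaches $S_P(K)$;*
- *(b) if $P$ is normal, then $S_P(K)=\bigcup_t Y_t$, and both this and (a) also hold for $K=\Sigma$;*
- *(c) it is decidable whether a finite pair is a fixed point of $W_P$, and whether a finite set is a stable model of $P$;*
- *(d) $P$ has a finite grounding iff it has finitely many stable models and all are finite, and a finite grounding and the list of stable models can be computed from each other.*

By (c) and (d), we can compute a finite grounding from any finite set that includes all stable models.

## 3 Finite well-founded models

We now generalize the machine simulation from the introduction. We identify a natural number $n$ with the term $s^n(0)$ and write $P[n]$ for $P\cup\{\mathit{in}(n)\}$. The $e$th partial computable function is $\varphi_e$.

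A *machine* is a deterministic register machine with instructions to increment a register, to decrement it or branch on zero, to *emit* its content, and to halt. A machine may emit numbers without ever halting. The following simulation is standard (cf. Tärnlund 1977).

**Lemma 4.** *Let $M$ be a machine. Then, there is a program $H_M$ in which every rule body is a single atom, with the following property. For every tuple $\bar x$ of inputs, the set $\mathit{Tr}_M(\bar x)$ of atoms derivable from the fact $\mathit{call}(\bar x)$ is finite iff $M$ halts on $\bar x$. Its atoms over $\mathit{emit}$ are the atoms $\mathit{emit}(\bar x,y)$ such that $M$ emits $y$ on $\bar x$.*

Our construction combines two machines. The first emits labels. The second is started once per label, and it is switched off if it is never going to emit anything.

**Definition 2.** Let $M_1$ and $M_2$ be machines with one and two inputs, respectively. Their *switch program* consists of copies of $H_{M_1}$ and $H_{M_2}$, with predicates indexed by 1 and 2, and the rules

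$$
\begin{aligned}
\mathit{call}_1(N)&\leftarrow\mathit{in}(N)\\
\mathit{call}_2(N,L)&\leftarrow\mathit{emit}_1(N,L)\wedge\neg\mathit{stop}(N,L)\\
\mathit{found}(N,L)&\leftarrow\mathit{emit}_2(N,L,X)\\
\mathit{stop}(N,L)&\leftarrow\mathit{emit}_1(N,L)\wedge\neg\mathit{found}(N,L).
\end{aligned}
$$

A *label* of $n$ is a number emitted by $M_1$ on $n$. A label $l$ is *productive* if $M_2$ emits some number on $(n,l)$.

**Proposition 5.** *Let $P$ be the switch program of $M_1$ and $M_2$, and let $n\in\mathbb N$. Then,*

- *(a) $\mathit{WM}(P[n])=(S^3_{P[n]}(\Sigma),S^4_{P[n]}(\Sigma))$;*
- *(b) this model is finite iff $M_1$ halts on $n$ and $M_2$ halts on $(n,l)$ for each productive label $l$;*
- *(c) it is total iff no label is productive;*
- *(d) the stable models of $P[n]$ correspond one-to-one to the sets $A$ of productive labels. The model for $A$ contains $\mathit{found}(n,l)$ iff $l\in A$, and it contains $\mathit{emit}_2(n,l,k)$ iff $l\in A$ and $M_2$ emits $k$ on $(n,l)$.*

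By (b), an infinite computation for an unproductive label does not affect finiteness. This answers our first question.

**Theorem 6.** *There is a normal program $P$ such that $\mathit{WM}(P[n])$ is finite for every $n$, but no algorithm computes $\mathit{WM}(P[n])$ or a finite grounding of $P[n]$ from $n$.*

*Moreover, no grounder terminates on all normal programs whose well-founded model is finite and total.*

Thus, approximation cannot be avoided by storing rules or by calling a solver.

## 4 Algorithms

### 4.1 Grounding with revisions

The usual construction of the well-founded model starts from the least precise pair and may pass through infinite sets. Algorithm 1 approaches the model from the other side. It inspects finite fixed points of $W_P$ only, and it moves to a less precise one whenever it finds one. Its test is effective by Lemma 3(c).

```
Algorithm 1: Revising fixed points

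for each pair (K, K') of finite sets of ground atoms, in an effective order
    if (K, K') is a fixed point of W_P then
        if nothing has been reported so far, or
           K is a proper subset of the first component of the last report
        then report (K, K')
```

The algorithm never terminates, but its first report limits the number of all later ones.

**Theorem 7.** *Let $P$ be a program with well-founded model $(I,J)$, and let $(I_0,J_0),(I_1,J_1),\dots$ be the reports of Algorithm 1. Then,*

- *(a) $I\subseteq I_t$ for each report, and $J_0\subseteq J_1\subseteq\dots\subseteq J$,*
- *(b) if there is a report, there are at most $|I_0|+1$ of them, and*
- *(c) if $(I,J)$ is finite, it is the last report.*

**Example 1.** Take the schematic machine simulation from the introduction. The pair $(\{\mathit{stop}\},\{\mathit{stop}\})$ is a fixed point whether or not the machine halts. Suppose that it is reported first. If the machine halts, Algorithm 1 later reports the pair in which nothing is certain and the whole run is possible. Otherwise, the first report stands.

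What an algorithm lacks is therefore a single number from a known finite range.

**Corollary 8.** *Let $P$ be a program with a finite well-founded model $(I,J)$. Then, a finite superset of $I$ can be computed from $P$, and $(I,J)$ can be computed from $P$ and $|I|$.*

### 4.2 Grounding with queries

For normal programs, the missing information can also be obtained from *queries* of the form "is $b\in S_P(K)$?", where $b$ is a ground atom and $K$ is finite. Such a query asks for derivability in a positive program, because $K$ fixes all negative literals. Algorithm 2 uses queries to find the certain atoms. It materializes the possible atoms only at the end.

```
Algorithm 2: Querying possible atoms

K ← ∅
while some instance r satisfies B⁺(r) ⊆ K and H(r) ∉ K, and
      the query "b ∈ S_P(K)?" is answered with no for all b ∈ B⁻(r)
    K ← K ∪ {H(r)}
compute S_P(K) by the iteration of Lemma 3
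return (K, S_P(K))
```

**Theorem 9.** *Let $P$ be a normal program.*

- *(a) If all negative answers are correct, then any pair returned by Algorithm 2 is finite and at most as precise as $\mathit{WM}(P)$.*
- *(b) If all answers are correct, then Algorithm 2 terminates iff $\mathit{WM}(P)$ is finite, and it then returns $\mathit{WM}(P)$.*

Hence, every class of normal programs with uniformly decidable queries has an algorithm that grounds all its members with a finite well-founded model. By (a), an analysis that answers yes when in doubt still yields correct groundings.

**Example 2.** Queries are decidable for program (1) on a finite graph, since a derivation of $\mathit{near}(y,d)$ involves no distance above $d$. On the two edges from the introduction, Algorithm 2 collects the facts and $\mathit{near}(a,0)$. The query for $\mathit{near}(b,0)$ is answered with no, so it adds $\mathit{dist}(b,1)$, $\mathit{near}(b,1)$, and $\mathit{near}(a,1)$. The last atom blocks $\mathit{dist}(a,2)$, and the algorithm returns a total model.

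## 5 Expressive power

A program on which a grounder diverges can often be rewritten. To see whether the limitations above survive rewriting, we now compare problems rather than programs.

**Definition 3.** A *problem* is a function $F$ from $\mathbb N$ to finite subsets of $\mathbb N$. A program $P$ is an *encoding* of $F$ if, for all $n$,

$$F(n)=\{k\in\mathbb N\mid \mathit{out}(k)\text{ belongs to some stable model of }P[n]\}.$$

The encoding is *parsimonious* if each stable model of $P[n]$ contains exactly one atom over $\mathit{out}$, and different stable models contain different ones.

**Definition 4.** A problem $F$ is *computable* if some algorithm lists $F(n)$ on input $n$ and halts.

An *enumeration* of $F$ is a family of finite sets $\emptyset=F_0(n)\subseteq F_1(n)\subseteq\cdots$ with union $F(n)$, such that a complete list of $F_t(n)$ is computable from $t$ and $n$. Its *batches* on $n$ are the nonempty differences $F_{t+1}(n)\setminus F_t(n)$.

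The problem is *enumerable* if it has an enumeration. It is *boundedly enumerable* if it has an enumeration with at most $g(n)$ batches on each $n$, for some total computable function $g$.

The function $g$ restricts neither the size of a batch nor the time at which it appears.

**Theorem 10** (Main result). *Let $F$ be a problem. In each of the following groups, the statements are equivalent.*

*(A)*

1. *$F$ is computable.*
2. *$F$ has an encoding $P$ such that some grounder terminates on all $P[n]$.*
3. *$F$ has a normal encoding $P$ such that the algorithm of Kaminski and Schaub terminates on all $P[n]$.*
4. *$F$ has a normal encoding $P$ such that $S^2_{P[n]}(\Sigma)$ is finite for all $n$.*

*(B)*

1. *$F$ is boundedly enumerable.*
2. *$F$ has an encoding $P$ such that $\mathit{WM}(P[n])$ is finite for all $n$.*
3. *$F$ has a normal encoding $P$ such that $S^4_{P[n]}(\Sigma)$ is finite for all $n$.*

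*(C)*

1. *$F$ is enumerable.*
2. *$F$ has an encoding $P$ such that every $P[n]$ has a finite grounding.*

*In all three groups, the encodings can be chosen normal and parsimonious.*

**Theorem 11.** *Every computable problem is boundedly enumerable, and every boundedly enumerable problem is enumerable. Neither converse holds.*

The second separation answers our second question. There is a normal encoding that has a finite grounding on every input, while *every* encoding of the same problem has an infinite well-founded model on some input. Auxiliary predicates, function symbols, and recursive aggregates do not help.

Groups (A) and (B) also give a reason for stopping after two applications of the stable operator that is independent of system design. For normal programs, the result of two applications can be computed whenever it is finite. After four applications this fails, and further applications add no expressive power.

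**Example 3.** Every enumerable problem with a computable bound on the *number* of solutions is boundedly enumerable. Such problems are familiar from number theory. For an irrational real algebraic number $\alpha$ and a rational $\varepsilon>0$, Roth's theorem says that only finitely many fractions satisfy $|\alpha-p/q|<q^{-2-\varepsilon}$. Its proof yields an effective bound on their number (Davenport and Roth 1955), but none on their size. By Theorem 10, this is enough for a normal encoding with finite well-founded models whose stable models correspond to these fractions.

## 6 Refinements

This section locates the source of uncomputability more closely. All its results concern normal programs.

### 6.1 Dependency analysis

A *signed graph* is a finite directed graph with positive and negative edges. A normal program *conforms* to it if its predicate names are vertices and each body literal is matched by an edge of the same sign from its predicate to the head predicate. Arities are not prescribed. The graph is *mixed* if one of its strongly connected components contains both a negative edge and a cycle of positive edges.

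**Theorem 12.** *Let $\Gamma$ be a signed graph. Then, there is a complete grounder for the normal programs conforming to $\Gamma$ iff $\Gamma$ is not mixed.*

Positive recursion and recursion through negation are thus harmless as long as they lie in different components.

### 6.2 Finiteness under extensions

In Theorem 6, finiteness depends on the falsity of a particular atom and is lost if another rule makes this atom possible. The next result shows that every such example must be fragile.

**Theorem 13.** *Let $P$ be a normal program such that $\mathit{WM}(P\cup C)$ is finite for every finite set $C$ of ground normal rules. Then, $S^2_{P\cup C}(\Sigma)$ is finite for every such $C$.*

For these programs, two applications of the stable operator to the whole program always terminate and yield a finite grounding.

### 6.3 Recognizing finiteness

A set $A\subseteq\mathbb N$ is *partially truth-table reducible* to the halting problem if there is an algorithm with the following behavior. On input $x$, it either diverges or returns a finite list of computations together with a Boolean function. We have $x\in A$ iff it returns and the function accepts the vector that records which of the computations halt.

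**Theorem 14.** *The set of normal programs with a finite well-founded model is many-one complete for the sets that are partially truth-table reducible to the halting problem.*

In particular, neither this set nor its complement is computably enumerable, but an oracle for the halting problem decides it. By contrast, the existence of a finite grounding is $\Pi^1_1$-hard, as the reduction of Gerlach et al. (2024, Theorem 3) shows.

### 6.4 Programs without function symbols

If all terms are constants or variables, the well-founded model is finite and computable. The idea behind Theorem 6 then gives an unconditional lower bound on running time.

**Proposition 15.** *No algorithm computes the well-founded model of every function-free normal program in time polynomial in the combined size of the program and this model.*

## 7 Related work

Our starting point is the work of Kaminski and Schaub (2023). We take from them the language, the operators for aggregates, and the fact that the well-founded model encloses all stable models.

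Calimeri et al. (2008) introduce finitely ground programs and show that they express all computable functions. Group (A) of Theorem 10 is essentially this observation for sets of solutions.

Gerlach et al. (2024) study programs with finitely many stable models, all of which are finite, and prove that consistency remains undecidable for them. Our encoding for Group (C) uses their technique of guessing a finite chain and eliminating unsuccessful computations by a constraint. A constraint does not remove these computations from the well-founded model. The switch program does, and so Theorem 6 gives uncomputability for a smaller class. By Theorem 11, this class remains smaller even up to re-encoding.

Riguzzi and Swift (2013) characterize the programs with finitely many true atoms by a bound on term size. Riguzzi and Swift (2014) prove that tabling with subgoal abstraction terminates on strongly bounded term-size programs, and they relate this class to finite well-founded models. Kifer and Swift (2026, Section 9.1) summarize that work as termination for every program with a finite well-founded model. If "finite" means only that finitely many atoms are true or unknown, then Theorem 6 and its proof show that no evaluation method has this property, even for ground queries. Such a guarantee needs a further hypothesis, for instance on the intermediate stages of the construction.

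Without finiteness assumptions, the well-founded semantics is $\Pi^1_1$-complete (Schlipf 1995), and Cenzer and Remmel (2012) classify several associated index sets. Algorithm 1 rests on the view of the well-founded model as the least partial stable model (Przymusinski 1990). Algorithm 2 is a query-driven form of the alternating fixpoint of Van Gelder (1993). Bounding the number of revisions of an approximation is a classical idea from computability theory (Ershov 1968), and bounded enumerability adapts the notion of an $\omega$-computably enumerable set. To our knowledge, its connection to finite well-founded models is new.

## 8 Conclusion

For safe programs with recursive aggregates, finite well-founded models capture exactly the boundedly enumerable problems. As a criterion for finite grounding, they cover more than any grounder can realize and less than what is finitely groundable. Both gaps persist under arbitrary changes of the encoding.

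For normal programs, the first gap closes in three situations: when positive derivability is decidable, when no component mixes positive and negative recursion, and when finiteness survives all finite ground extensions. We have not extended these three results or Theorem 14 to aggregates, whose evaluation on infinite sets needs separate treatment. Our algorithms address computability and are not tuned for efficiency. It remains to be seen how well Algorithm 2 performs when an existing Horn clause verifier answers its queries.

## Appendix A Proofs

We omit the subscript of $S$ when the program is clear.

**Proof of Lemma 2.** *Property (a).* The fixed points of $W_P$ are the pairs $(K,S(K))$ with $S^2(K)=K$. Since $S$ is antimonotone, the precision order on these pairs is inclusion of their first components. Hence, $I$ is the least fixed point of the monotone operator $S^2$. By the Knaster–Tarski theorem, it is also its least prefixed point.

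*Property (b).* We have $J=S^2(J)\subseteq S^2(\Sigma)\subseteq\Sigma$. Applying $S^2$ gives $J\subseteq S^4(\Sigma)\subseteq S^2(\Sigma)$. Applying $S$ instead gives $S(\Sigma)\subseteq S^3(\Sigma)\subseteq S(J)=I$. Finally, $\emptyset\subseteq S(\Sigma)$ gives $S^2(\Sigma)\subseteq S(\emptyset)$. ∎

**Proof of Lemma 3.** *Property (a).* Let $Y$ be finite. By safety, only finitely many instances satisfy $B^+(r)\subseteq Y$, and matching finds them. For each aggregate in these instances, $G|_K$ and $G|_Y$ are finite and computable for the same reason. So $T_{P,K}(Y)$ is finite and computable.

By monotonicity, the sequence $(Y_t)$ increases within $S(K)$. If $S(K)$ is finite, the sequence becomes stationary. If it becomes stationary, its final value is a finite fixed point contained in the least one, and hence equals $S(K)$.

*Property (b).* Each instance of a normal rule has finitely many positive body atoms. So $\bigcup_tY_t$ is closed under $T_{P,K}$ and equals $S(K)$. For $K=\Sigma$, the operator uses exactly the rules without negative literals, and the argument for (a) applies.

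*Property (c).* To test $S(K)=K'$ for finite sets, run the iteration until it leaves $K'$ or becomes stationary. Two such tests decide whether $(K,K')$ is a fixed point of $W_P$.

Let $X$ be finite. In the reduct with respect to $X$, each instance with $B^+(r)\not\subseteq X$ has body $\bot$. In a formula $\pi(a)$, each implication with $D\not\subseteq G|_X$ is satisfied by $X$ and has a tautological reduct. Each disjunct with $C\not\subseteq G|_X$ is false in $X$ and has reduct $\bot$. After deleting these parts, a computable finite propositional program remains. We can test whether $X$ is a minimal model of its reduct.

*Property (d).* The stable models of a finite grounding are subsets of its finite set of heads, and each subset can be tested. Conversely, let $X_1,\dots,X_m$ be finite sets with union $U$, and let $u\notin U$ be an atom. Let $\psi_i$ be the conjunction of the atoms in $X_i$ and the negations of the atoms in $U\setminus X_i$. The rules $a\leftarrow\neg\neg a$ for $a\in U$ have all subsets of $U$ as stable models. Adding $u\leftarrow\neg u\wedge\neg(\psi_1\vee\dots\vee\psi_m)$ leaves exactly $X_1,\dots,X_m$. ∎

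**Proof of Lemma 4.** For each instruction $q$, we use atoms $c_q(\bar X,\bar R,T)$ that hold the input, the registers, and a step counter. Let $\bar R[t]$ be $\bar R$ with the register $R_i$ addressed by $q$ replaced by $t$. Let $q'$ be the next instruction and $q''$ be the target of a branch on zero. The initial instruction $q_0$ gives the rule

$$c_{q_0}(\bar X,\bar X,0,\dots,0,0)\leftarrow\mathit{call}(\bar X).$$

In addition, each instruction gives rules according to its type:

$$
\begin{array}{ll}
\text{increment:}&c_{q'}(\bar X,\bar R[s(R_i)],s(T))\leftarrow c_q(\bar X,\bar R,T)\\
\text{decrement:}&c_{q'}(\bar X,\bar R,s(T))\leftarrow c_q(\bar X,\bar R[s(R_i)],T)\\
&c_{q''}(\bar X,\bar R[0],s(T))\leftarrow c_q(\bar X,\bar R[0],T)\\
\text{emit:}&c_{q'}(\bar X,\bar R,s(T))\leftarrow c_q(\bar X,\bar R,T)\\
&\mathit{emit}(\bar X,R_i)\leftarrow c_q(\bar X,\bar R,T)
\end{array}
$$

Halting instructions give no rules. All rules are safe. By induction on $t$, a configuration atom with counter $t$ is derivable from $\mathit{call}(\bar x)$ iff it describes the configuration of $M$ after $t$ steps on $\bar x$. Both claims follow. ∎

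**Proof of Proposition 5.** Let $\Lambda$ be the set of labels of $n$ and $\Lambda^+$ be the set of productive ones. Let $B=\{\mathit{in}(n)\}\cup\mathit{Tr}_{M_1}(n)$. For $A\subseteq\Lambda$, let

$$
\begin{aligned}
\mathit{Stop}(A)&=\{\mathit{stop}(n,l)\mid l\in A\},\\
\mathit{Run}(A)&=\bigcup_{l\in A}\mathit{Tr}_{M_2}(n,l)\ \cup\ \{\mathit{found}(n,l)\mid l\in A\cap\Lambda^+\}.
\end{aligned}
$$

Each rule of $H_{M_2}$ has one body atom, so the simulations for different labels do not interact. Hence, for every $Z\subseteq\Sigma$,

$$
S(Z)=B\cup\mathit{Stop}(\{l\in\Lambda\mid\mathit{found}(n,l)\notin Z\})\cup\mathit{Run}(\{l\in\Lambda\mid\mathit{stop}(n,l)\notin Z\}).\tag{2}
$$

This gives

$$
\begin{aligned}
S(\Sigma)&=B,\\
S^2(\Sigma)&=B\cup\mathit{Stop}(\Lambda)\cup\mathit{Run}(\Lambda),\\
S^3(\Sigma)&=B\cup\mathit{Stop}(\Lambda\setminus\Lambda^+),\\
S^4(\Sigma)&=B\cup\mathit{Stop}(\Lambda)\cup\mathit{Run}(\Lambda^+),\\
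S^5(\Sigma)&=S^3(\Sigma).
\end{aligned}
$$

Let $(I,J)$ be the well-founded model. Since $S^3(\Sigma)$ is a fixed point of $S^2$, Lemma 2(a) gives $I\subseteq S^3(\Sigma)$. Lemma 2(b) gives the converse. This proves (a). Properties (b) and (c) follow from the displayed sets and Lemma 4.

By (2), the fixed points of $S$ are exactly the sets $B\cup\mathit{Stop}(\Lambda\setminus A)\cup\mathit{Run}(A)$ with $A\subseteq\Lambda^+$. With Proposition 1(c), this proves (d). ∎

**Proof of Theorem 6.** Let $M_1$ emit $0$ and halt. On $(n,l)$, let $M_2$ simulate $\varphi_n(n)$; if the simulation ends, it emits $0$ and halts. Let $P$ be their switch program. By Proposition 5(b), $\mathit{WM}(P[n])$ is always finite.

If $\varphi_n(n)$ is defined, this model is not total and $P[n]$ has two stable models. Otherwise, it is total and $P[n]$ has one stable model. Thus, the well-founded model decides whether $\varphi_n(n)$ is defined. By Lemma 3(d), so does any finite grounding.

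Suppose that a grounder terminates on all normal programs with a finite total well-founded model. Then $\varphi_n(n)$ is undefined iff it terminates on $P[n]$ and its output has exactly one stable model. This makes the complement of the halting problem computably enumerable, a contradiction. ∎

**Proof of Theorem 7.** Each report is a fixed point of $W_P$, and $(I,J)$ is the least one. So $I\subseteq I_t$ and $J_t\subseteq J$. By construction, $I_0\supsetneq I_1\supsetneq\cdots$. This proves (b) and, since $J_t=S(I_t)$ and $S$ is antimonotone, also (a).

Let $(I,J)$ be finite, and consider the iteration that inspects this pair. If it is not reported then, there is a latest report $(I_t,J_t)$ such that $I$ is not a proper subset of $I_t$. By (a), we get $I_t=I$ and hence $J_t=J$. In either case, $(I,J)$ is the latest report after this iteration. By (a), no report follows. ∎

**Proof of Corollary 8.** By Theorem 7, there is a first report and $I\subseteq I_0$. Given $|I|$, wait for a report with $|I_t|=|I|$. Such a report occurs, and $I\subseteq I_t$ implies that it equals $(I,J)$. ∎

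**Proof of Theorem 9.** Let $(I,J)=\mathit{WM}(P)$. By safety, each test of the loop condition needs finitely many queries.

*Property (a).* We show that $K\subseteq I$ is an invariant. Assume $K\subseteq I$, so that $J\subseteq S(K)$. If $r$ is selected, then $B^+(r)\subseteq I$ and $B^-(r)\cap J=\emptyset$. Thus, $H(r)\in T_{P,J}(I)=I$. It follows that a returned pair satisfies $(K,S(K))\le_p(I,J)$. It is finite by Lemma 3(a).

*Property (b).* Each pass through the loop adds an atom of $I$ to $K$, so the loop ends if $I$ is finite. When it ends, we have $T_{P,S(K)}(K)\subseteq K$ and therefore $S^2(K)\subseteq K$. Lemma 2(a) gives $I\subseteq K$, and thus $K=I$. By Lemma 3(a), the final step terminates iff $J=S(I)$ is finite. ∎

**Proof of Theorem 10.**

*(B2) implies (B1).* Run Algorithm 1 on $P[n]$. If there is no report within $t$ iterations, let $F_t(n)=\emptyset$. Otherwise, let $(K,K')$ be the latest such report. Let $F_t(n)$ consist of all $k$ such that $\mathit{out}(k)$ belongs to a stable model $X\subseteq K'$ of $P[n]$.

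These sets are computable by Lemma 3(c), and they increase by Theorem 7(a). Their union is $F(n)$ by Theorem 7(c) and Proposition 1(b). Each batch requires a new report, so there are at most $g(n)=|I_0|+1$ batches. The function $g$ is total and computable, because Theorem 7(c) guarantees a first report for every $n$.

*(B1) implies (B3).* Fix an enumeration of $F$ with bound $g$. On input $n$, let $M_1$ emit $1,\dots,g(n)$ and halt. On input $(n,l)$, let $M_2$ search for the $l$th batch on $n$. If it finds this batch, it emits its elements and halts. Otherwise, it runs forever and emits nothing.

Let $P$ consist of the switch program of $M_1$ and $M_2$ and the rules

$$
\begin{aligned}
\mathit{out}(X)&\leftarrow\mathit{emit}_2(N,L,X)\wedge\neg\mathit{skip}(X)\\
\mathit{skip}(X)&\leftarrow\mathit{emit}_2(N,L,X)\wedge\neg\mathit{out}(X)\\
\mathit{some}&\leftarrow\mathit{out}(X)\\
\bot&\leftarrow\neg\mathit{some}\\
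\bot&\leftarrow\mathit{out}(X)\wedge\mathit{out}(X')\wedge X\ne X'\\
\bot&\leftarrow\mathit{found}(N,L)\wedge\mathit{found}(N,L')\wedge L\ne L'.
\end{aligned}\tag{3}
$$

No head predicate of (3) occurs in the switch program. So, on the predicates of the switch program, $S_{P[n]}$ is still given by (2). Whenever that part of $S_{P[n]}(Z)$ is finite, the rules (3) add only finitely many atoms. Since $M_1$ halts and $M_2$ halts on all productive labels, Proposition 5 shows that $S^4_{P[n]}(\Sigma)$ is finite.

By Proposition 5(d), a stable model selects a set of existing batches. By the first two rules of (3), it contains exactly one of $\mathit{out}(k)$ and $\mathit{skip}(k)$ for each element $k$ of these batches. The three constraints admit exactly the selections with one batch and one atom $\mathit{out}(k)$. The batches partition $F(n)$, so $P$ is a parsimonious encoding of $F$.

*(B3) implies (B2).* This follows from Lemma 2(b).

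*(A1) implies (A3) and (A4).* Use the same construction with other machines: $M_1$ emits one label and halts, and $M_2$ emits the elements of $F(n)$ and halts. As before, $P$ is a parsimonious encoding of $F$. Both machines always halt, so $S_{P[n]}(\emptyset)$ is finite by (2). This gives (A3) by Section 2.3 and (A4) by Lemma 2(b).

*Each of (A3) and (A4) implies (A2).* For (A3), this is immediate. For (A4), consider the algorithm that computes $S(\Sigma)$ and then $S^2(\Sigma)$ for a normal program as in Lemma 3. By Lemma 2(b), it terminates if $S^2(\Sigma)$ is finite, and this set includes all stable models. Lemma 3(c) and (d) then yield a finite grounding.

*(A2) implies (A1).* This follows from Lemma 3(d).

*(C2) implies (C1).* All stable models of $P[n]$ are finite. Let $F_t(n)$ collect the numbers $k$ with $\mathit{out}(k)$ in a stable model among the first $t$ finite sets of ground atoms. By Lemma 3(c), this is an enumeration of $F$.

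*(C1) implies (C2).* On input $(n,l)$, let a machine $M$ list $F(n)$ without repetitions, in an order independent of $l$. When element number $l$ appears, counting from $0$, it emits this element and halts. It emits nothing else. Let $P$ consist of $H_M$ and

$$
\begin{aligned}
&\mathit{num}(0)&\qquad&\mathit{call}(N,L)\leftarrow\mathit{in}(N)\wedge\mathit{last}(L)\\
&\mathit{num}(s(L))\leftarrow\mathit{num}(L)\wedge\neg\mathit{last}(L)&&\mathit{out}(X)\leftarrow\mathit{emit}(N,L,X)\\
&\mathit{last}(L)\leftarrow\mathit{num}(L)\wedge\neg\mathit{num}(s(L))&&\mathit{some}\leftarrow\mathit{out}(X)\\
&&&\bot\leftarrow\neg\mathit{some}.
\end{aligned}
$$

The rules on the left have one stable model $\{\mathit{num}(0),\dots,\mathit{num}(l),\mathit{last}(l)\}$ for each $l$, and one further, infinite stable model without an atom over $\mathit{last}$. The positive rules extend each of them uniquely. The constraint keeps exactly the extensions with $l<|F(n)|$. For these, $M$ halts on $(n,l)$, so they are finite. Hence, $P$ is a parsimonious encoding of $F$, and Lemma 3(d) gives a finite grounding of each $P[n]$. ∎

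**Proof of Theorem 11.** A computable problem has an enumeration with at most one batch, and the second inclusion holds by definition.

Let $F(n)=\{0\}$ if $\varphi_n(n)$ is defined, and $F(n)=\emptyset$ otherwise. This problem is enumerable with at most one batch, and it is not computable.

For the second separation, let $F(e)=\emptyset$ if $\varphi_e(0)$ is undefined, and otherwise

$$F(e)=\{k\mid 1\le k\le\varphi_e(0)\text{ and }\varphi_e(k)\text{ is defined}\}.$$

Each $F(e)$ is finite, and $F$ is enumerable. Suppose that it has an enumeration $(F_t)$ with a total computable bound $g$.

Write $[j]$ for $\{1,\dots,j\}$. Say that a set *occurs for* $e$ if it equals $F_t(e)$ for some $t$. This relation is computably enumerable. By the recursion theorem (Rogers 1967), there is an index $e$ such that

- $\varphi_e(0)=g(e)+1$, and
- for $k\ge1$, $\varphi_e(k)$ is defined iff all of $[0],\dots,[k-1]$ occur for $e$.

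The second condition is downward closed in $k$. Hence, $F(e)=[m]$ for some $m\le g(e)+1$, and $[0],\dots,[m-1]$ occur. The set $[m]$ also occurs, since it is the finite union of the increasing sequence $(F_t(e))$. So $\varphi_e(m+1)$ is defined. As $m+1\notin F(e)$, we must have $m=g(e)+1$.

The sequence $(F_t(e))$ thus takes at least $g(e)+2$ values. It has more than $g(e)$ batches, a contradiction. ∎

**Proof of Theorem 12.**

*Case: $\Gamma$ is not mixed.* Let $V_1,\dots,V_m$ be the strongly connected components of $\Gamma$ in topological order. For a conforming program $P$, let $P_i$ consist of its rules with head predicate in $V_i$, and let $(I_i,J_i)=\mathit{WM}(P_1\cup\dots\cup P_i)$. If $\mathit{WM}(P)$ is finite, all these pairs are finite by Proposition 1(d). We compute them in turn, starting from $(I_0,J_0)=(\emptyset,\emptyset)$.

Given a finite pair $(I_{i-1},J_{i-1})$, let $Q$ consist of $P_i$, the facts in $I_{i-1}$, and the rules $a\leftarrow\neg a$ for $a\in J_{i-1}\setminus I_{i-1}$. The added rules have the well-founded model $(I_{i-1},J_{i-1})$. By Proposition 1(d), $\mathit{WM}(Q)=(I_i,J_i)$.

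If $V_i$ has no positive cycle, then $Q$ has no positive recursion, and $S_Q(\emptyset)$ is finite by safety. All values of $S_Q$ lie in this set. We obtain $I_i$ by iterating $S_Q^2$ from $\emptyset$, and then $J_i=S_Q(I_i)$.

Otherwise, $V_i$ has no negative edge. Then $S_Q(Z)$ depends only on the atoms of $Z$ over $V_1\cup\dots\cup V_{i-1}$. Thus, $I_i=S_Q(J_{i-1})$ and $J_i=S_Q(I_{i-1})$. By Lemma 3(a), computing these sets terminates iff they are finite.

Whenever this procedure terminates, it has computed $\mathit{WM}(P)$, from which we obtain a finite grounding.

*Case: $\Gamma$ is mixed.* Let $v=v_0,v_1,\dots,v_k=v$ be a positive cycle whose component contains a negative edge. Some closed walk from $v$ uses this edge. Traversing it twice gives a closed walk $v=w_0,\dots,w_m=v$ with a positive even number of negative edges. We make all predicates unary.

Let $M$ be a machine that simulates $\varphi_n(n)$ on input $n$ and, if this ends, emits $0$ and halts. Let $H$ be $H_M$ together with $\mathit{halt}\leftarrow\mathit{emit}(X,Y)$, and read its atoms as terms. Replace each rule $r$ of the form $h\leftarrow b$ in $H$ by the rules $u_i\leftarrow u_{i-1}$ for $1\le i\le k$. Here, $u_0=v(b)$, $u_k=v(h)$, and $u_i=v_i(t_{r,i}(\bar X))$ for $0<i<k$, where $t_{r,i}$ is a fresh function symbol and $\bar X$ lists the variables of $b$.

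Given $n$, let $x_0=v(\mathit{halt})$, $x_m=v(\mathit{call}(n))$, and $x_i=w_i(d_i)$ for $0<i<m$, with fresh constants $d_i$. Add $x_i\leftarrow x_{i-1}$ or $x_i\leftarrow\neg x_{i-1}$ according to the sign of the $i$th edge of the walk. The resulting program $P_n$ is safe and conforms to $\Gamma$.

Suppose that $\varphi_n(n)$ is undefined. Then $x_0\notin S(\emptyset)$, so $x_0$ is false in the well-founded model and in all stable models. Each later $x_i$ heads a single instance, so its truth value in the well-founded model follows from that of $x_{i-1}$. After an even number of negations, $x_m$ is false. No atom of the simulation is then possible, and $\mathit{WM}(P_n)$ is finite.

Suppose that $\varphi_n(n)$ is defined. Then $S(\emptyset)$ is finite, and so is $\mathit{WM}(P_n)$. Make $x_0$ true and propagate truth values along the walk, which makes $x_m$ true. Let $X$ consist of the true atoms $x_i$ and all atoms of the simulation started by $x_m$.

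In the computation of $S(X)$, a rule $x_i\leftarrow\neg x_{i-1}$ fires iff $x_i$ is true. The positive rules of the walk then derive exactly the true atoms from the first negative edge onward, including $x_m$. This starts the simulation, which derives $x_0$ and hence the atoms before the first negative edge. So $S(X)=X$.

Thus, $\mathit{WM}(P_n)$ is always finite, and $x_0$ belongs to a stable model iff $\varphi_n(n)$ is defined. A complete grounder would decide the halting problem. ∎

**Proof of Theorem 13.** Each $P\cup C$ inherits the hypothesis, so it suffices to show that $S_P^2(\Sigma)$ is finite.

Let $K=S_P(\Sigma)$, which is finite by Lemma 2(b). Let $N$ be the union of the sets $B^-(r)$ over all instances $r$ with $B^+(r)\subseteq K$. It is finite by safety. Let

$$Q=P\cup\{b\leftarrow\neg b\mid b\in N\setminus K\}\quad\text{and}\quad Z=S_Q(K).$$

We have $K\subseteq S_P(K)\subseteq Z$, and the new rules give $N\setminus K\subseteq Z$. So $N\subseteq Z$.

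We claim that $T_{Q,Z}(K)\subseteq K$. Consider an instance of a rule of $Q$ whose positive body lies in $K$. If it has a negative literal, the negated atom is in $N$, and the instance is blocked by $Z$. Otherwise, it stems from $P$, and its head is in $K$ by the definition of $K$. This proves the claim, and hence $S_Q^2(K)\subseteq K$.

Let $(I,J)=\mathit{WM}(Q)$. Lemma 2(a) gives $I\subseteq K$. Therefore,

$$S_P^2(\Sigma)=S_P(K)\subseteq S_Q(K)\subseteq S_Q(I)=J,$$

and $J$ is finite by hypothesis. ∎

**Proof of Theorem 14.** *Membership.* Let $P$ be a normal program with well-founded model $(I,J)$. Wait for the first report $(I_0,J_0)$ of Algorithm 1. If there is none, the reduction diverges, which is correct by Theorem 7(c).

Otherwise, let $R$ be the finite set of instances $r$ with $B^+(r)\subseteq I_0$, and let $N$ be the set of their negated atoms. For every $K\subseteq I_0$, ask whether $S(K)$ is finite and, for every $b\in N$, whether $b\in S(K)$. By Lemma 3(a) and (b), each of these finitely many questions asks whether a computation halts.

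For $K\subseteq I_0$, we have $S^2(K)\subseteq S^2(I_0)=I_0$. So $S^2(K)$ is the least set closed under those instances in $R$ that have no negated atom in $S(K)$. The answers thus determine $S^2$ on all subsets of $I_0$. Iterating it $|I_0|$ times from $\emptyset$ yields $I$, and one of the answers tells whether $J=S(I)$ is finite. This describes a computable Boolean function of the answers. On incorrect answer vectors for which the iteration leaves $I_0$, we let it reject.

*Hardness.* Let an algorithm witness that $A$ is partially truth-table reducible to the halting problem. On input $x$, let $M_1$ run this algorithm. If it returns $k$ computations and a Boolean function, $M_1$ emits codes of all rejected vectors $z\in\{0,1\}^k$ and halts.

On input $(x,z)$, let $M_2$ obtain the same computations. It waits until all those with $z_i=1$ have halted and then emits $0$. After that, it waits until some computation with $z_i=0$ halts and then halts itself. Thus, $M_2$ emits a number without ever halting iff $z$ is the correct answer vector.

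Let $P$ be the switch program of these machines. By Proposition 5(b), $\mathit{WM}(P[x])$ is finite iff the algorithm returns on $x$ and the correct vector is not rejected. This holds iff $x\in A$. ∎

**Proof of Proposition 15.** It is EXPTIME-complete to decide whether a safe function-free program $H$ without negation and aggregates derives a ground atom $g$ (Dantsin et al. 2001). Given $H$ and $g$, let $\mathit{stop}$ be a fresh atom. Obtain $P$ by adding $\neg\mathit{stop}$ to the body of every rule of $H$, including the facts, and adding the rule $\mathit{stop}\leftarrow\neg g$.

The set $S(\emptyset)$ consists of $\mathit{stop}$ and the least model of $H$. If $H$ derives $g$, then $S^2(\emptyset)=\emptyset$, so no atom is certain. Otherwise, $S^2(\emptyset)=\{\mathit{stop}\}=S(\{\mathit{stop}\})$, so the well-founded model is $(\{\mathit{stop}\},\{\mathit{stop}\})$.

Suppose that an algorithm as in the statement exists. Run it on $P$ for the polynomial number of steps allowed for the latter model. It returns this model within the limit iff $H$ does not derive $g$. This gives $\mathrm{P}=\mathrm{EXPTIME}$, contradicting the time hierarchy theorem. ∎
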